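# Stable vertex orderings for non-iterative graphical model estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained Cholesky approach (CCA) estimates a concentration matrix with a given graph by estimating the free entries of its Cholesky factor and solving for the rest in one pass. Its known error bounds contain a factor that can be exponential in the dimension $p$. We ask whether this factor is real, and whether a suitable vertex ordering removes it. Both answers are affirmative. First, on a planar graph of maximum degree five, a reverse Cuthill–McKee ordering with minimum fill-in makes CCA require $e^{cp}$ observations. Second, on almost every graph, every fixed ordering requires $e^{cp/\log p}$ observations for some well-conditioned concentration matrix. Third, under a uniformly random ordering the mean-square amplification of errors is bounded in terms of the eigenvalue bounds alone, on every graph. CCA then attains the minimax Frobenius rate. Fourth, every graph of bounded degree has a deterministic ordering that is uniformly stable and whose cliques are within a constant factor of the treewidth. This identifies the best operator norm rate of CCA on every such graph.

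## 1 Introduction

Undirected graphical models describe a distribution on $\mathbb R^p$ through the zeros of its concentration matrix $\Omega$. Once a graph $G$ has been selected, one needs a positive definite estimate of $\Omega$ with the corresponding zeros. When $G$ is not decomposable, the Gaussian maximum likelihood estimator (MLE) is computed iteratively, classically by iterative proportional fitting (Speed and Kiiveri, 1986).

Khare, Rahman, Rajaratnam and Zhou (2024) introduced a non-iterative alternative, the constrained Cholesky approach (CCA). After the vertices have been ordered, Step I estimates the Cholesky factor of $\Omega$ by regressions on a decomposable cover of $G$. Step II keeps the entries on the diagonal and on the edges of $G$, and recomputes the others so that the required zeros appear. The same completion is a standard tool for $G$-Wishart distributions (Roverato, 2002; Atay-Kayis and Massam, 2005). Khare, Rajaratnam and Saha (2018) studied how its algebraic form depends on the ordering.

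Each recomputed entry is built from earlier ones, so errors can propagate. The convergence rate of Khare et al. (2024) accounts for this through a recursively defined factor, which is exponential in $p$ even for a cycle. They choose the ordering to reduce fill-in, by the reverse Cuthill–McKee (RCM) method, and they regard graphs close to a cycle as the only problematic case. This suggests a question: **does Step II really amplify errors, and can the ordering be chosen so that it does not?**

We show that the amplification is real and widespread. It can be exponential under an RCM ordering that has minimum fill-in. Moreover, for almost every graph, no deterministic choice of ordering based on the graph avoids it.

Our main result is that shuffling the vertices removes the problem. For every graph and every well-conditioned $\Omega$, under a uniformly random ordering, each moment of the singular values of the derivative of Step II is bounded independently of the dimension. No condition on degrees, signs or fill-in is needed. A random ordering can create large cliques, so for graphs of bounded degree we also construct a deterministic ordering that is stable and has nearly the smallest possible cliques. To our knowledge, these are the first dimension-free stability bounds for Cholesky completion over general classes of graphs, and the first lower bounds for CCA.

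Several ideas from other settings are relevant. Unstable recurrences arise in incomplete factorizations (Elman, 1986), and orderings by colour classes are common in that area (Saad, 2003). Random orderings are known to help in successive over-relaxation (Oswald and Zhou, 2017) and in Vecchia approximations (Guinness, 2018). Kyng and Sachdeva (2016) analyse approximate elimination for Laplacians by revealing one random pivot at a time. Huang, Niles-Weed, Tropp and Ward (2022) control random matrix products by a recursion for Schatten norms. We borrow these last two devices. On their own they give a bound polynomial in $p$, and the dimension disappears only when the ordering is revealed from both ends. The deterministic construction uses the decay argument of Demko, Moss and Smith (1984) and tree-partitions (Ding and Oporowski, 1995; Wood, 2009).

Section 2 collects background. Section 3 presents the two orderings, their stability and their cost. Section 4 gives the statistical consequences. The proofs are in the supplemental sections.

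## 2 Preliminaries

### 2.1 Graphs, orderings and fill-in

Let $G=(V,E)$ have $p\ge3$ vertices and $|E|$ unordered edges, and put $N=p+|E|$. When an ordering $\sigma$ of $V$ is fixed, we identify the vertices with their labels $1,\dots,p$.

Let $\mathcal N_j$ be the set of later neighbours of $j$ in the filled graph. By Rose, Tarjan and Lueker (1976), a vertex $i>j$ lies in $\mathcal N_j$ exactly when $G$ has a path from $j$ to $i$ whose interior vertices all precede $j$. Put $n_j=|\mathcal N_j|$ and $w(\sigma)=\max_j n_j$. The treewidth of $G$ is $\mathrm{tw}(G)=\min_\sigma w(\sigma)$.

### 2.2 The spaces $\mathbb S_G$ and $\mathbb P_G(\delta)$

A *position* is a diagonal pair $(j,j)$ or an edge of $G$. Its *pivot* is its earliest vertex. Let $\mathbb S_G$ be the $N$-dimensional space of symmetric matrices supported on the positions, with the Frobenius inner product. Let $Q_j$ be the orthogonal projection onto the positions with pivot $j$.

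Let $\mathbb P_G$ be the set of positive definite matrices in $\mathbb S_G$. For $0<\delta<1$, let $\mathbb P_G(\delta)$ consist of those with eigenvalues in $[\delta,\delta^{-1}]$, and write $\kappa=\delta^{-2}$.

For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and maximum entry norms. For a linear map $T$ on $\mathbb S_G$, we write $\|T\|$ for its largest singular value, $\|T\|_{(q)}$ for the $\ell_q$ norm of its singular values, and $\|T\|_\infty$ for the norm induced by $\|\cdot\|_{\max}$.

### 2.3 The constrained Cholesky estimator

Let $X$ be the $n\times p$ matrix of mean-zero observations, with $n>w(\sigma)$.

**Step I.** Regress column $j$ of $X$ on the columns in $\mathcal N_j$. Let $\hat\beta_j$ be the coefficient vector and $\mathrm{RSS}_j$ the residual sum of squares. For the positions with pivot $j$, set

$$
\hat L_{jj}=\sqrt{\lambda_j/\mathrm{RSS}_j},\qquad \hat L_{ij}=-\hat\beta_{j,i}\,\hat L_{jj}.
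$$

We call these the *free entries*. The *original* CCA uses $\lambda_j=n$. We also consider the *corrected* CCA, which uses $\lambda_j=n-n_j-2$ and requires $n\ge w(\sigma)+3$.

**Step II.** Going through the rows in order, and from left to right within each row, set

$$
\hat L_{ij}=-\frac1{\hat L_{jj}}\sum_{k<j}\hat L_{ik}\hat L_{jk}\qquad\text{for non-adjacent } i>j. \tag{1}
$$

The estimate is $\hat\Omega=\hat L\hat L^T\in\mathbb P_G$.

### 2.4 The derivative of Step II

For $\Omega\in\mathbb P_G$ with Cholesky factor $L$, define $\Phi_\sigma(\Omega)\in\mathbb S_G$ by $\Phi_\sigma(\Omega)_{ij}=L_{ij}L_{jj}$ at each position with $i\ge j$. This is a smooth bijection from $\mathbb P_G$ onto the matrices in $\mathbb S_G$ with positive diagonal. Its inverse is computed by (1), so it is also smooth. Thus $\hat\Omega=\Phi_\sigma^{-1}(\hat U)$, where $\hat U_{ij}=\hat L_{ij}\hat L_{jj}$ is supplied by Step I.

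Let $J=J_\sigma(\Omega)$ be the derivative of $\Phi_\sigma$ at $\Omega$. To first order, Step II multiplies the error of Step I by $J^{-1}$. With $A=\{1,\dots,j-1\}$ and $R=\{j,\dots,p\}$, define

$$
H_j=\begin{pmatrix}-\Omega_{AA}^{-1}\Omega_{AR}\\ I\end{pmatrix},
$$

whose columns are indexed by $R$. This matrix depends on the ordering only through the set $A$.

**Lemma 1** (proof in Supplemental Section A). *Let $\Omega\in\mathbb P_G(\delta)$.*

(a) *We have $\|H_j\|_2^2\le\kappa$, and $(JD)_{ij}=(H_j^TDH_j)_{ij}$ at each position with $i\ge j$. Moreover, $Q_j(J-I)Q_k=0$ for $k\ge j$.*

(b) *We have $\|J\|\le\sqrt2\,\kappa$.*

(c) *The map $\Omega\mapsto L$ is $\delta^{-3/2}$-Lipschitz on $\mathbb P_G(\delta)$ in the Frobenius norm.*

(d) *There is $c=c(\delta)>0$ such that, whenever $\xi\in\mathbb S_G$ satisfies $\|J^{-1}\|^2\|\xi\|_F\le c$,*

$$
\|\Phi_\sigma^{-1}(\Phi_\sigma(\Omega)+\xi)-\Omega\|_F\le2\|J^{-1}\xi\|_F.
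$$

So $J$ is bounded and triangular with unit diagonal. Its inverse can nevertheless be exponentially large.

## 3 Stable orderings for the constrained Cholesky approach

### 3.1 Methodology: a random ordering for arbitrary graphs

We begin with the idea. Inverting $J$ by substitution takes one step per pivot. If the next pivot is uniform among $r$ candidates, that step increases the expected squared error by a factor $1+O(1/r)$. The product of these factors over the first half of the ordering is bounded. In the second half few candidates remain, and this argument loses a power of $p$. There we work instead with the transposed system, which is solved from the last vertex backwards and again has many candidates at each step.

**Theorem 1** (Stability of a random ordering; proof in Supplemental Section B). *Let $G$ be any graph, let $\Omega\in\mathbb P_G(\delta)$, and let $\sigma$ be uniformly random. For every integer $q\ge1$,*

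$$
\frac1N\,\mathbb E\,\|J_\sigma(\Omega)^{-1}\|_{(q)}^q\le(3\kappa)^q\exp\{2(6\kappa^2)^q\}. \tag{2}
$$

*Consequently, for each $\eta\in(0,1)$ there is $K=K(\delta,\eta)$ such that, with probability at least $1-\eta$,*

$$
\|J_\sigma(\Omega)^{-1}\|\le N^{K/\log\log N}. \tag{3}
$$

The case $q=2$ says that the mean-square amplification of isotropic noise is bounded. Example 2 below shows that (3) is sharp apart from the value of $K$.

### 3.2 Methodology: a separated ordering for graphs of bounded degree

Suppose that $G$ has maximum degree at most $d$. Pivots that are far apart in $G$ interact weakly, so errors can only grow along sequences of nearby pivots. The ordering below keeps such sequences short while limiting the fill-in.

A *tree-partition* of a graph is a partition of its vertices into bags indexed by the nodes of a forest, such that each edge lies within a bag or joins adjacent bags. Let $G^\rho$ join all pairs of vertices at distance at most $\rho$ in $G$. Put

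$$
\Lambda=(d+1)\kappa,\qquad \varepsilon(\rho)=(d+1)\kappa^{3/2}(1-\kappa^{-1})^{\rho-1}.
$$

Choose an integer $\rho_1\ge1$ with $\varepsilon(\rho_1)\le1/2$. Set $\chi=(d+1)^{\rho_1}$ and $\mu_1=2(1+2\Lambda)^{\chi-1}$. Then choose an integer $\rho_2\ge1$ with $\mu_1\varepsilon(\rho_2)\le1/2$.

**Algorithm 1 (The separated ordering).** Input: $G$, $d$ and $\delta$.

1. Greedily colour $V$ with $\chi$ colours so that vertices of the same colour are more than $\rho_1$ apart.
2. Find a tree-partition of $G^{\rho_2}$ with bags of size at most $b=9(d+1)^{2\rho_2}(\mathrm{tw}(G)+1)$. Root each tree.
3. List the bags of odd depth in any order. Then list the bags of even depth, in order of decreasing depth.
4. Within each bag, list the vertices by colour.

**Theorem 2** (Stability with small cliques; proof in Supplemental Section C). *The partition in Algorithm 1 exists, and there is $K=K(d,\delta)$ such that the resulting ordering satisfies*

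$$
w(\sigma)\le K(\mathrm{tw}(G)+1),\qquad \sup_{\Omega\in\mathbb P_G(\delta)}\|J_\sigma(\Omega)^{-1}\|_\infty\le K.
$$

### 3.3 Computational aspects

A random ordering costs $O(p)$ operations. With it, one may take $\mathcal N_j=\{j+1,\dots,p\}$ in Step I, and Theorem 4(a) below holds with the same proof. Given the sample covariance matrix, the whole estimator then costs $O(p^3)$ operations, as CCA does on dense graphs.

Given the separated ordering and the required sample covariances, CCA costs $O(p(\mathrm{tw}(G)+1)^3)$ operations for fixed $d$ and $\delta$. If Algorithm 1 is run from a tree decomposition that is not optimal, its width replaces $\mathrm{tw}(G)$ in all the upper bounds.

### 3.4 Examples and illustrations

Our unstable examples use one construction. A *chain* in an ordered graph is a sequence $a_1<b_1<a_2<\dots<b_r<a_{r+1}$ in which each $\{a_t,b_t,a_{t+1}\}$ is a triangle. Given vertex-disjoint chains, let $\bar L$ have unit diagonal, with

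$$
\bar L_{b_ta_t}=\bar L_{a_{t+1}b_t}=\sqrt2,\qquad \bar L_{a_{t+1}a_t}=2 \tag{4}
$$

along each chain and zeros elsewhere. Each column of $\bar L$ is supported on a clique, so $\bar\Omega=\bar L\bar L^T\in\mathbb P_G$. Along a chain, the solution of $\bar Lv=u$ is

$$
v_{a_1}=u_{a_1},\qquad v_{a_{t+1}}=u_{a_{t+1}}-\sqrt2\,u_{b_t},\qquad v_{b_t}=u_{b_t}-\sqrt2\,v_{a_t}.
$$

Hence all absolute row and column sums of $\bar L$ and $\bar L^{-1}$ are at most $3+\sqrt2<\sqrt{20}$, and $\bar\Omega\in\mathbb P_G(1/20)$. The inverse stays bounded because the two routes from $a_t$ to $a_{t+1}$ cancel. Step II can destroy this cancellation by holding the entries on one route fixed.

*Example 1 (braced cycle).* Let $m\ge6$. The graph $G_m$ has the $p=2m-3$ vertices $x_1,\dots,x_m,y_1,\dots,y_{m-3}$. The edges $x_1x_2$, $x_{m-1}x_m$ and $x_tx_{t+2}$ form an induced $m$-cycle, and each $y_t$ is joined to $x_t$, $x_{t+1}$ and $x_{t+2}$. The graph is planar and has maximum degree five. Consider the ordering

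$$
\sigma_0:\quad x_1,y_1,x_2,y_2,\dots,x_{m-3},y_{m-3},x_{m-2},x_{m-1},x_m.
$$

RCM reverses a breadth-first search that lists new neighbours by increasing degree. Started at $x_m$, the unique vertex of minimum degree, it returns $\sigma_0$ up to one tie between $x_1$ and $y_1$. The fill-in edges are $x_tx_{t+1}$ for $2\le t\le m-2$, and $w(\sigma_0)=3$. The fill-in is minimum, since an induced $m$-cycle needs $m-3$ chords.

Write $f_t=\hat L_{x_{t+1}x_t}$. Then $f_1$ is free, and (1) gives

$$
f_{t+1}=-\frac{\hat L_{x_{t+2}x_t}\,f_t+\hat L_{x_{t+2}y_t}\hat L_{x_{t+1}y_t}}{\hat L_{x_{t+1}x_{t+1}}},\qquad 1\le t\le m-3. \tag{5}
$$

All the coefficients in (5) are free entries. Let $\bar L$ be given by (4) for the two chains $x_1,y_1,x_3,y_3,\dots$ and $x_2,y_2,x_4,y_4,\dots$. At $\bar L$ we have $\partial f_{m-2}/\partial f_1=(-2)^{m-3}$. Lemma 1(c) then gives $\|J_{\sigma_0}(\bar\Omega)^{-1}\|\ge c\,2^m$ for an absolute constant $c>0$.

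*Example 2 (many small braced cycles).* Take disjoint copies of Example 1, with $p$ vertices in total, where $m\asymp\log p/\log\log p$ and $(2m-3)!\le\sqrt p$. With probability tending to one, a random ordering induces $\sigma_0$ on some copy. In that case $\|J^{-1}\|\ge N^{c/\log\log N}$.

## 4 High-dimensional properties

The graph $G$ is given, and we make two assumptions.

- (A1, bounded eigenvalues) The true concentration matrix $\bar\Omega=\bar L\bar L^T$ lies in $\mathbb P_G(\delta)$.
- (A2, Gaussianity) The rows of $X$ are independent with distribution $\mathsf N(0,\bar\Omega^{-1})$, and they are independent of $\sigma$.

Let $\xi=\hat U-\Phi_\sigma(\bar\Omega)$ be the error of Step I. Put $\iota=1$ for the original CCA and $\iota=0$ for the corrected CCA.

**Lemma 2** (proof in Supplemental Section D). *Fix $\sigma$ and write $w=w(\sigma)$. Under A1 and A2, the following hold for some $C=C(\delta)$.*

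(a) *If $n\ge2w+8$, then $\mathrm{Cov}(\xi)\preceq(C/n)I$ on $\mathbb S_G$, and $\|\mathbb E\xi\|_F\le\iota\,Cp^{3/2}/n$.*

(b) *If $n\ge C(w+\log p)$, then $\|\xi\|_{\max}\le C(\sqrt{\log p/n}+\iota w/n)$ with probability at least $1-1/p$.*

(c) *Let $n\ge w+3$, and let $z$ be adjacent to vertex $1$. Let $\mathcal I$ be an interval, possibly empty, of length at most $\ell$ that is determined by the free entries other than $\hat L_{z1}$. Then $P(\hat L_{z1}\in\mathcal I)\le\ell\sqrt{n/\delta}$.*

Thus Step I is accurate under any ordering. The next result shows that Step II can lose this accuracy.

**Theorem 3** (Failure of fixed orderings; proof in Supplemental Section E). *There are absolute constants $c,C>0$ such that the following hold for both versions of CCA and all sufficiently large $p$.*

(a) *For $G_m$, $\sigma_0$ and $\bar\Omega$ as in Example 1, and for $C\log p\le n\le e^{cp}$,*

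$$
P\big(\|\hat\Omega-\bar\Omega\|_2\ge e^{cp}\big)\ge1-2/p.
$$

(b) *A proportion $1-o(1)$ of the graphs on $p$ labelled vertices have the following property. For every ordering $\sigma$ there is $\bar\Omega\in\mathbb P_G(1/20)$ such that, for all $n\ge p+2$,*

$$
P\big(\|\hat\Omega-\bar\Omega\|_F\le c\big)\le P\big(\|\hat L-\bar L\|_2\le1/4\big)\le\sqrt n\,e^{-cp/\log p}.
$$

The orderings of Section 3 avoid both failures.

**Theorem 4** (Convergence rates under stable orderings; proof in Supplemental Section F). *Assume A1 and A2.*

(a) *Let $G$ be any graph, let $\sigma$ be uniformly random, and let $\eta\in(0,1)$. There is $K=K(\delta,\eta)$ such that, if $n\ge(N+\iota p^3/N)\,N^{K/\log\log N}$, then*

$$
P\Big(\|\hat\Omega-\bar\Omega\|_F\le K\sqrt{N/n}\Big)\ge1-\eta.
$$

(b) *Let $G$ have maximum degree at most $d$, and let $\sigma$ be given by Algorithm 1 with $\delta/2$ in place of $\delta$. There is $K=K(d,\delta)$ such that, if $n\ge K(\mathrm{tw}(G)+\log p)$, then*

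$$
P\Big(\|\hat\Omega-\bar\Omega\|_2\le K\Big(\sqrt{\tfrac{\log p}{n}}+\iota\,\tfrac{\mathrm{tw}(G)}n\Big)\Big)\ge1-1/p.
$$

(c) *There is $K=K(\delta)$ such that, for every graph with $p\ge K$, every ordering $\sigma$ and every $n>\max(w(\sigma),K\log p)$, the original CCA satisfies*

$$
P\Big(\|\hat\Omega-\bar\Omega\|_2\ge K^{-1}\Big(\sqrt{\tfrac{\log p}{n}}+\tfrac{\mathrm{tw}(G)}n\Big)\Big)\ge1/2.
$$

Parts (b) and (c) determine, up to constants, the best rate that any ordering gives the original CCA on each graph of bounded degree. The treewidth term in the sample size is necessary, because Step I is undefined for every ordering when $n\le\mathrm{tw}(G)$.

### 4.1 Comparison with available convergence rates

The rates $\sqrt{N/n}$ and $\sqrt{\log p/n}$ are the usual minimax lower bounds. They follow from Fano's inequality, applied respectively to a Frobenius ball around $I$ in $\mathbb S_G$ and to perturbations of one diagonal entry. The rates themselves are not new. What is new is that Cholesky completion preserves them, under the eigenvalue assumption alone.

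For the MLE, the argument of Rothman et al. (2008) gives the Frobenius rate $\sqrt{N\log p/n}$. The entrywise analysis of Ravikumar et al. (2011) also requires an $\ell_\infty$ bound on the inverse Fisher information. Theorem 4 requires no such bound.

*Example 1 (braced cycle) contd.* Here $\mathrm{tw}(G_m)\le3$. Replacing RCM by the separated ordering reduces the required sample size from $e^{cp}$ to $O(\log p)$. The cliques remain bounded.

*Example 3 (almost all graphs).* When $|E|\ge p^{3/2}$ we have $p^3/N\le N$, so Theorem 4(a) needs only $N^{1+o(1)}$ observations for either version of CCA. This covers the graphs with more than $p^{5/3}$ edges, on which Khare et al. (2024) base their main computational comparison. For almost every graph, shuffling therefore reduces the worst-case sample size from at least $e^{cp/\log p}$ to $p^{2+o(1)}$.

*Example 4 (cycle).* Khare et al. (2024) avoid the exponential factor on a cycle through an extra assumption on $\bar L$. With the separated ordering, the operator norm rate is $\sqrt{\log p/n}$ without that assumption.

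*Example 5 (grid).* The analysis of grids in Khare et al. (2024) takes the fill-in to be one diagonal per square. This cannot hold for large grids, since the $k\times k$ grid of vertices has treewidth $k$. By Theorem 4, the best rate of the original CCA on a square grid is $\sqrt{\log p/n}+\sqrt p/n$. The corrected CCA attains $\sqrt{\log p/n}$ once $n\ge K\sqrt p$.

**Remark 1.** The matrices in Theorem 3 vanish on some edges of $G$. For each fixed $n$, the law of the data is continuous in total variation as a function of $\bar\Omega$. A small perturbation therefore gives examples whose graph is exactly $G$, with an arbitrarily small change in the probabilities.

**Remark 2.** Theorems 1 and 2 involve no distributional assumption. Theorems 3 and 4 are proved for Gaussian data only, whereas Khare et al. (2024) allow sub-Gaussian data. Our constants grow rapidly with $\kappa$ and $d$, and they are not intended as numerical guidance. We do not determine the best operator norm rate of CCA when the degrees are unbounded.

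# SUPPLEMENTAL MATERIALS

## Section A: Proof of Lemma 1

(a) The Schur complement $\Omega_{RR}-\Omega_{RA}\Omega_{AA}^{-1}\Omega_{AR}$ equals both $H_j^T\Omega H_j$ and $L_{RR}L_{RR}^T$. Its $(i,j)$ entry is therefore $L_{ij}L_{jj}$. Direct differentiation shows that its derivative in the direction $D$ is $H_j^TDH_j$. Also,

$$
\delta H_j^TH_j\preceq H_j^T\Omega H_j\preceq\Omega_{RR}\preceq\delta^{-1}I.
$$

If $D$ is supported on positions with pivot at least $j$, then it is supported on $R\times R$, and $H_j^TDH_j=D_{RR}$. This proves the last assertion.

(b) Let $h_j$ be the column of $H_j$ indexed by $j$. It is supported on $\{1,\dots,j\}$, and $\Omega h_j$ vanishes on $\{1,\dots,j-1\}$. Hence $H=[h_1,\dots,h_p]$ makes $H^T\Omega H$ diagonal, with entries at most $\delta^{-1}$. It follows that $\|H\|_2^2\le\kappa$, and

$$
\|JD\|_F^2\le2\sum_j\|H_j^TDh_j\|^2\le2\kappa\|DH\|_F^2\le2\kappa^2\|D\|_F^2.
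$$

(c) The derivative of $L$ in the direction $D$ is $\dot L=L\,\Psi(L^{-1}DL^{-T})$, where $\Psi$ keeps the lower triangle and halves the diagonal. Since $\Psi$ contracts the Frobenius norm, $\|\dot L\|_F\le\delta^{-3/2}\|D\|_F$. The claim follows because $\mathbb P_G(\delta)$ is convex.

(d) The lower triangle of $JD$ is the restriction of $\dot L\,\mathrm{diag}(L)+L\,\mathrm{diag}(\dot L)$ to the positions. On $\mathbb P_G(\delta/2)$, the matrices $L$, $L^{-1}$ and $\mathrm{diag}(L)$ are bounded in operator norm. By (c), they are also Lipschitz in the Frobenius norm. So $\Omega\mapsto J(\Omega)$ is Lipschitz there, with a constant depending only on $\delta$. For $\|D\|_F\le\delta/2$ we obtain

$$
\Phi_\sigma(\Omega+D)=\Phi_\sigma(\Omega)+JD+\mathcal R(D),\qquad\|\mathcal R(D)\|_F\le C_1\|D\|_F^2.
$$

Let $r=2\|J^{-1}\xi\|_F$. By (a), $\|J^{-1}\|\ge1$. So for small $c$ the hypothesis gives $r\le\delta/2$ and $C_1\|J^{-1}\|r\le1/2$. The map $D\mapsto J^{-1}(\xi-\mathcal R(D))$ then sends the closed ball of radius $r$ to itself. By Brouwer's theorem it has a fixed point $D$, which satisfies $\Phi_\sigma(\Omega+D)=\Phi_\sigma(\Omega)+\xi$. Injectivity of $\Phi_\sigma$ completes the proof. $\square$

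## Section B: Proof of Theorem 1

We use the inequality of Lieb and Thirring (1976): $\mathrm{tr}(AB)^q\le\mathrm{tr}(A^qB^q)$ for positive semidefinite $A,B$ and integers $q\ge1$.

**Lemma S.1.** *Let $(\mathcal F_s)$ be a filtration, and let $T_s=I-P_sM_s$, for $1\le s\le r$, be random linear maps on $\mathbb S_G$. Suppose that*

- *$M_s$ is $\mathcal F_{s-1}$-measurable and $\|M_s\|^2\le2\kappa^2$;*
- *$P_s$ is an $\mathcal F_s$-measurable orthogonal projection;*
- *$\mathbb E[P_s\mid\mathcal F_{s-1}]\preceq\pi_sI$, for constants $\pi_s$ with $\sum_s\pi_s\le2$.*

*Then $\mathbb E\|T_r\cdots T_1\|_{(2q)}^{2q}\le N\exp\{2(6\kappa^2)^q\}$.*

*Proof.* For every $D$,

$$
\|T_sD\|_F^2=\|(I-P_s)D\|_F^2+\|P_sD-P_sM_sD\|_F^2\le\|D\|_F^2+\|P_sD\|_F^2+2\|P_sM_sD\|_F^2.
$$

Thus $T_s^TT_s\preceq I+B_s$, where $B_s=P_s+2M_s^TP_sM_s$. With $\gamma=1+4\kappa^2$, we have $0\preceq B_s\preceq\gamma I$ and $\mathbb E[B_s\mid\mathcal F_{s-1}]\preceq\gamma\pi_sI$. Convexity gives $(1+x)^q\le1+(1+\gamma)^qx/\gamma$ on $[0,\gamma]$. Since $1+\gamma\le6\kappa^2$,

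$$
\mathbb E[(I+B_s)^q\mid\mathcal F_{s-1}]\preceq\{1+(6\kappa^2)^q\pi_s\}I.
$$

Let $Y_s=T_s\cdots T_1$, with $Y_0=I$, and let $\Gamma_s=Y_sY_s^T$. Monotonicity of eigenvalues and the Lieb–Thirring inequality give

$$
\mathrm{tr}\,\Gamma_s^q\le\mathrm{tr}\big(Y_{s-1}^T(I+B_s)Y_{s-1}\big)^q=\mathrm{tr}\big((I+B_s)\Gamma_{s-1}\big)^q\le\mathrm{tr}\big((I+B_s)^q\,\Gamma_{s-1}^q\big).
$$

Take conditional expectations and iterate, starting from $\mathrm{tr}\,\Gamma_0^q=N$. $\square$

We now regard $\mathbb S_G$ as a fixed space indexed by $V$, and write $v_1,\dots,v_p$ for the vertices in the order $\sigma$. The projections $Q_k$ are then random. Put

$$
Z=J-I,\qquad m=\lfloor p/2\rfloor,\qquad\Pi_k=Q_{k+1}+\dots+Q_p,\qquad P=I-\Pi_m.
$$

*Factorization.* Since $Q_kZQ_l=0$ for $k\le l$,

$$
J=(I+PZ)(I+\Pi_mZP)(I+Z\Pi_m),
$$

where

$$
I+PZ=(I+Q_1Z)\cdots(I+Q_mZ),\qquad I+Z\Pi_m=(I+ZQ_{m+1})\cdots(I+ZQ_p).
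$$

Each of $Q_kZ$, $ZQ_k$ and $\Pi_mZP=\Pi_mJP$ has square zero. Therefore

$$
J^{-1}=F_2\,(I-\Pi_mJP)\,F_1, \tag{S.1}
$$

with

$$
F_1=(I-Q_mZ)\cdots(I-Q_1Z),\qquad F_2^T=(I-Q_{m+1}Z^T)\cdots(I-Q_pZ^T).
$$

*The first half.* Reveal $v_1,\dots,v_m$ in turn. Before $v_k$ is revealed, we know the set $R=\{v_k,\dots,v_p\}$ and hence the matrix $H_k$. Let $D^R$ be $D$ with its entries outside $R\times R$ set to zero. Define $M_kD$ to equal $H_k^T(D-D^R)H_k$ on the positions inside $R$, and zero elsewhere.

By Lemma 1(a), $\|M_k\|\le\kappa$ and $Q_kZ=Q_kM_k$. A given position has pivot $v_k$ for at most two of the $p-k+1$ equally likely values of $v_k$. So Lemma S.1 applies to $F_1$ with $\pi_k=2/(p-k+1)$. These numbers sum to at most $2$ over $k\le m$.

*The second half.* Now reveal $v_p,v_{p-1},\dots,v_{m+1}$ in turn. By Lemma 1(a), $Q_l$ and $Q_lJ$ depend only on $v_l$ and the set $\{v_l,\dots,v_p\}$. Hence

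$$
M_k'=\Pi_kJ(I-\Pi_k)
$$

is known before $v_k$ is revealed. We have $ZQ_k=M_k'Q_k$, so $Q_kZ^T=Q_k(M_k')^T$. By Lemma 1(b), $\|M'_k\|^2\le2\kappa^2$.

A position with pivot $v_k$ is either the diagonal position at $v_k$ or an edge from $v_k$ to a revealed vertex. So a given position has pivot $v_k$ for at most one of the $k$ equally likely values of $v_k$. Lemma S.1 therefore applies to $F_2^T$ with the constants $1/k$, which sum to at most $1$ over $k>m$.

*Combining the halves.* The middle factor in (S.1) has norm at most $3\kappa$. Hölder's inequality for Schatten norms gives

$$
\|J^{-1}\|_{(q)}\le3\kappa\,\|F_2\|_{(2q)}\|F_1\|_{(2q)}.
$$

Raising this to the power $q$ and applying the Cauchy–Schwarz inequality to the expectation proves (2).

For (3), take $q=\lfloor\log\log N/\log(6\kappa^2)\rfloor$. If $q\ge1$, then $\mathbb E\|J^{-1}\|^q\le(3\kappa)^qN^3$. By Markov's inequality, $\|J^{-1}\|\le3\kappa(N^3/\eta)^{1/q}$ with probability at least $1-\eta$. If $q=0$, then $N$ is bounded in terms of $\kappa$, and we use (2) with exponent one. $\square$

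## Section C: Proof of Theorem 2

*Existence.* A ball of radius $\rho$ in $G$ has at most $(d+1)^\rho$ vertices, so the greedy colouring succeeds. Replacing each bag of a tree decomposition of $G$ by its $\rho$-neighbourhood gives a tree decomposition of $G^\rho$. Hence

$$
\mathrm{tw}(G^\rho)+1\le(d+1)^\rho(\mathrm{tw}(G)+1).
$$

By Wood (2009, Theorem 1), a graph with treewidth $k\ge1$ and maximum degree $\Delta$ has a tree-partition with bags of size less than $\frac52(k+1)(\frac72\Delta-1)$. Applying this to $G^{\rho_2}$ gives bags of size at most $b$. If $G$ has no edges, use singleton bags.

*Clique sizes.* Let $j$ lie in the bag $B_t$, and let $i\in\mathcal N_j$. Take a path from $j$ to $i$ whose interior vertices precede $j$.

Suppose that $t$ has odd depth. All interior vertices then lie in odd bags. Distinct odd bags are not adjacent, so these vertices lie in $B_t$. Thus $i$ is in $B_t$ or adjacent to it.

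Suppose that $t$ has even depth and $i\in B_{t'}$ with $t'\ne t$. Then $t'$ has even depth, no greater than that of $t$. The route from $t$ to $t'$ in the forest first goes to the parent $s$ of $t$. Its next node $t''$ is either $t'$ or the parent of $s$. In both cases every vertex of $B_{t''}$ comes after $j$. The path must use an edge from $B_s$ to $B_{t''}$, so it ends there. Thus $i$ is adjacent to $B_s$.

In either case $n_j\le(d+1)b$.

*Decay of interactions.* Fix $\Omega\in\mathbb P_G(\delta)$. Since $\|D\|_2\le(d+1)\|D\|_{\max}$ on $\mathbb S_G$, Lemma 1(a) gives $\|J\|_\infty\le\Lambda$.

Let $h_j$ be as in Section A. Its restriction to $A=\{1,\dots,j-1\}$ is

$$
-\Omega_{AA}^{-1}\Omega_{Aj}=-\delta\sum_{s\ge0}(I-\delta\Omega_{AA})^s\,\Omega_{Aj}.
$$

The term with index $s$, including the factor $\delta$, has norm at most $(1-\kappa^{-1})^s$. It is supported within distance $s+1$ of $j$. So for $\rho\ge1$, the part of $h_j$ at distance at least $\rho$ from $j$ has norm at most $\kappa(1-\kappa^{-1})^{\rho-1}$.

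Suppose that $D$ is supported on positions whose pivots are more than $\rho$ away from $j$. Both vertices of each such position are at distance at least $\rho$ from $j$. Lemma 1(a) then yields

$$
\|Q_jJD\|_{\max}\le\varepsilon(\rho)\|D\|_{\max}. \tag{S.2}
$$

*Two rules.* For $B\subseteq V$, let $J_B$ be the principal submatrix of $J$ on the positions with pivot in $B$. It is triangular with unit diagonal. Put $\mu(B)=\|J_B^{-1}\|_\infty$, so that $\mu(\{j\})=1$. Suppose that $B$ is the disjoint union of sets $B_1,\dots,B_r$ with $\mu(B_s)\le a$ for all $s$.

(i) If each $B_s$ entirely precedes $B_{s+1}$, then $\mu(B)\le a(1+a\Lambda)^{r-1}$. To see this, solve $J_BD=U$ block by block, where $\|U\|_{\max}\le1$. If the entries found so far are bounded by $x$, those of the next block are bounded by $a(1+\Lambda x)$. The claim follows by induction.

(ii) If the sets $B_s$ are pairwise more than $\rho$ apart and $a\varepsilon(\rho)\le1/2$, then $\mu(B)\le2a$. Indeed, by (S.2), $J_B$ differs from $\bigoplus_sJ_{B_s}$ by at most $\varepsilon(\rho)$ in $\|\cdot\|_\infty$. A Neumann series gives the bound.

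*Conclusion.* By (ii), every set of one colour has $\mu\le2$. By (i), every bag has $\mu\le\mu_1$. Distinct bags of the same parity are more than $\rho_2$ apart. So by (ii), the union of the odd bags and the union of the even bags each have $\mu\le2\mu_1$. A final application of (i) gives

$$
\|J^{-1}\|_\infty\le2\mu_1(1+2\mu_1\Lambda).\qquad\square
$$

## Section D: Proof of Lemma 2

Put $u_j=\bar L_{jj}^2\in[\delta,\delta^{-1}]$, $\beta_j=-\bar L_{\mathcal N_j,j}/\bar L_{jj}$, $\nu_j=n-n_j$ and $W_j=u_j\mathrm{RSS}_j$. Let $X_{(j)}$ consist of the data columns in $\mathcal N_j$, and let $\Sigma_{(j)}$ be their population covariance matrix.

Given the columns after $j$, column $j$ follows a Gaussian linear model with design $X_{(j)}$, coefficient $\beta_j$ and error variance $u_j^{-1}$. Conditionally on those columns, therefore,

$$
W_j\sim\chi^2_{\nu_j}\quad\text{and}\quad\hat\beta_j\sim\mathsf N\big(\beta_j,\ u_j^{-1}(X_{(j)}^TX_{(j)})^{-1}\big)\quad\text{are independent}. \tag{S.3}
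$$

In particular, $W_1,\dots,W_p$ are independent. The entries of $\hat U$ with pivot $j$ form a subvector of

$$
\hat g_j=\frac{\lambda_j}{W_j}\,u_j\begin{pmatrix}1\\-\hat\beta_j\end{pmatrix},\qquad\text{which estimates}\qquad g_j=u_j\begin{pmatrix}1\\-\beta_j\end{pmatrix}.
$$

The vector $g_j$ is part of a column of a Schur complement of $\bar\Omega$, so $\|g_j\|\le\delta^{-1}$.

(a) By (S.3), the conditional mean of $\hat g_j$ given the later columns is $\lambda_jg_j/(\nu_j-2)$. This is not random, so the vectors $\hat g_j$ are uncorrelated. The bias is zero for the corrected CCA. For the original CCA it is $(n_j+2)g_j/(\nu_j-2)$, whose norm is at most $Cp/n$. Summing the squares over $j$ gives the bound on $\mathbb E\xi$.

The moments of the inverse chi-square and inverse Wishart distributions give

$$
\mathrm{Cov}(\hat g_j)=\frac{\lambda_j^2}{(\nu_j-2)(\nu_j-4)}\left[\frac{2g_jg_j^T}{\nu_j-2}+\frac{u_j}{\nu_j-1}\begin{pmatrix}0&0\\0&\Sigma_{(j)}^{-1}\end{pmatrix}\right]\preceq\frac{24\kappa}nI,
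$$

because $\nu_j-4\ge n/2$. Passing to the Frobenius inner product costs at most a factor of two.

(b) Chi-square tail bounds and a union bound give $|W_j-\nu_j|\le C\sqrt{n\log p}$ for all $j$, with probability at least $1-1/(2p)$. On this event,

$$
|\lambda_j/W_j-1|\le C\big(\sqrt{\log p/n}+\iota w/n\big).
$$

By (S.3) and the law of the diagonal entries of an inverse Wishart matrix, $\hat\beta_{j,i}-\beta_{j,i}$ has the same law as

$$
\zeta\,\big\{(\Sigma_{(j)}^{-1})_{ii}\big/(u_jW')\big\}^{1/2},
$$

where $\zeta$ is standard normal and $W'\sim\chi^2_{\nu_j+1}$ is independent of $\zeta$. A union bound over at most $p^2$ pairs shows that all these errors are at most $C\sqrt{\log p/n}$ in absolute value, with probability at least $1-1/(2p)$. Substituting both estimates into $\hat g_j$ proves (b).

(c) Condition on data columns $2,\dots,p$, on $W_1$, and on all coordinates of $\hat\beta_1$ except the one indexed by $z$. This fixes every free entry other than $\hat L_{z1}$. By (S.3), $\hat L_{z1}$ is conditionally Gaussian with variance $\lambda_1/(W_1\|X_z\|^2)$, where $X_z$ is data column $z$. Bounding the Gaussian density by its maximum gives

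$$
P(\hat L_{z1}\in\mathcal I)\le\ell\;\mathbb E\sqrt{\frac{W_1\|X_z\|^2}{2\pi\lambda_1}}\le\ell\sqrt{\frac{\nu_1n}{2\pi\lambda_1\delta}}\le\ell\sqrt{n/\delta}.
$$

The last step uses $\nu_1\le3\lambda_1$. $\square$

## Section E: Proof of Theorem 3

(a) By (5), $f_{m-2}=\alpha f_1+\alpha'$, where $\alpha$ and $\alpha'$ depend only on the free entries other than $f_1$, and

$$
|\alpha|=\prod_{t=1}^{m-3}\frac{|\hat L_{x_{t+2}x_t}|}{\hat L_{x_{t+1}x_{t+1}}}.
$$

The true value of each ratio is $2$, and the free entries satisfy $\hat L_{ij}=\hat U_{ij}/\hat U_{jj}^{1/2}$. So if $n\ge C\log p$ with $C$ large, Lemma 2(b) gives $|\alpha|\ge(3/2)^{m-3}$ with probability at least $1-1/p$. By Lemma 2(c) with $z=x_2$,

$$
P\big(|\alpha|\ge(3/2)^{m-3},\ |f_{m-2}|\le e^{cp}\big)\le2e^{cp}(2/3)^{m-3}\sqrt{20n}.
$$

For small $c$, large $p$ and $n\le e^{cp}$, this is at most $1/p$. Finally, $\|\hat\Omega\|_2\ge f_{m-2}^2$, while $\|\bar\Omega\|_2\le20$.

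(b) Let $k=\lceil40\log p\rceil$. By Hoeffding's inequality and a union bound, a uniformly random graph has the following two properties with probability $1-o(1)$.

- Every degree is at least $p/3$.
- Any two disjoint vertex sets of size at least $k$ have edge density in $(1/3,2/3)$ between them.

For the second property it suffices, by averaging, to consider sets of size exactly $k$. The probability of failure is then at most $2p^{2k}e^{-k^2/18}=o(1)$. Fix a graph with both properties, and any ordering.

*Finding a chain.* We claim that there are a chain $1=a_1<b_1<\dots<a_{r+1}$ with $r\ge c'p/\log p$, and a later vertex $z$, such that

$$
z\text{ is adjacent to }a_1,b_1,\dots,b_r\text{ and to none of }a_2,\dots,a_{r+1}. \tag{S.4}
$$

Let $s=\lfloor p/(162k)\rfloor$. Divide the earliest $27ks$ neighbours of vertex $1$ into $s$ successive groups of size $27k$. At least $p/6$ later neighbours of vertex $1$ remain. For each group, fewer than $2k$ of these remaining vertices are adjacent to less than a third or more than two thirds of the group. By averaging, some remaining vertex $z$ has at least $9k$ neighbours and at least $9k$ non-neighbours in each of at least $s/2$ groups.

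Put $r=\lfloor s/4\rfloor$. From those groups, taken in order, we obtain sets

$$
B_1<A_2<B_2<\dots<B_r<A_{r+1},
$$

each of size at least $9k$. The sets $B_t$ consist of neighbours of $z$, and the sets $A_t$ consist of non-neighbours of $z$.

We choose the vertices $a_t$ in turn, maintaining the condition that, for $t\le r$, the vertex $a_t$ has at least $3k$ neighbours in each of $B_t$ and $A_{t+1}$. This holds for $a_1=1$. By the density property, fewer than $2k$ vertices of $A_{t+1}$ fail the condition at step $t+1$. So at least $k$ neighbours of $a_t$ in $A_{t+1}$ satisfy it. The density property gives an edge between these vertices and the neighbours of $a_t$ in $B_t$. Take its endpoints as $a_{t+1}$ and $b_t$. This proves the claim.

*Amplification in row $z$.* Let $\bar L$ be given by (4) for this chain, and write $\theta=\hat L_{z1}$. Hold the other free entries fixed. The rows of $\hat L$ before row $z$ then do not depend on $\theta$. By (1),

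$$
(\hat L_{zj})_{j<z}=\theta v+v',
$$

where $v$ and $v'$ do not depend on $\theta$. The vector $v$ is determined by three conditions: $v_1=1$; $v_j=0$ at every other neighbour $j$ of $z$; and $\sum_{l\le j}\hat L_{jl}v_l=0$ at every non-neighbour $j$ of $z$.

Let $\Delta$ be the leading $(z-1)\times(z-1)$ block of $\hat L-\bar L$. Suppose that $\|\Delta\|_2\le1/4$, and put $e=\Delta v$. By (4) and (S.4),

$$
v_{b_t}=0,\qquad v_{a_{t+1}}=-2v_{a_t}-e_{a_{t+1}},\qquad v_j\in\{0,-e_j\}\ \text{ for }j\text{ off the chain}.
$$

Let $\psi_t=\|(v_{a_1},\dots,v_{a_t})\|$ and $\omega_t=\|(v_j)_{j\le a_t}\|$. Since $\Delta$ is lower triangular, $\|(e_j)_{j\le a_t}\|\le\omega_t/4$. Hence $\omega_t\le\psi_t+\omega_t/4$, that is, $\omega_t\le4\psi_t/3$. The recursion along the chain now gives

$$
\psi_{t+1}\ge2\psi_t-\omega_{t+1}/4\ge2\psi_t-\psi_{t+1}/3.
$$

So $\psi_{t+1}\ge\frac32\psi_t$, and $\|v\|\ge(3/2)^r$.

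Row $z$ of $\bar L$ has no off-diagonal entries. Thus $\|\hat L-\bar L\|_2\le1/4$ implies both $\|\Delta\|_2\le1/4$ and $\|\theta v+v'\|\le1/4$. This confines $\theta$ to an interval of length at most $\frac12(2/3)^r$ that is determined by the other free entries. By Lemma 2(c),

$$
P(\|\hat L-\bar L\|_2\le1/4)\le\sqrt{5n}\,(2/3)^r\le\sqrt n\,e^{-cp/\log p}.
$$

The remaining inequality follows from Lemma 1(c) on $\mathbb P_G(1/40)$, after decreasing $c$ if necessary. $\square$

## Section F: Proof of Theorem 4

(a) Write $\xi=\xi_0+\xi_1$, where $\xi_1=\mathbb E[\xi\mid\sigma]$. For large $K$ we have $n\ge2p+8$, so Lemma 2(a) applies to every ordering. Together with (2) for $q=2$, it gives

$$
\mathbb E\|\xi_0\|_F^2\le\frac{CN}n,\qquad\mathbb E\|J^{-1}\xi_0\|_F^2\le\frac Cn\,\mathbb E\|J^{-1}\|_{(2)}^2\le\frac{C'N}n.
$$

Put $\tau=N^{1/\log\log N}$, and note that $\tau\ge e$. By Markov's inequality and (3), there is $K_1=K_1(\delta,\eta)$ such that, with probability at least $1-\eta$,

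$$
\|\xi_0\|_F+\|J^{-1}\xi_0\|_F\le K_1\sqrt{N/n}\qquad\text{and}\qquad\|J^{-1}\|\le\tau^{K_1}.
$$

The assumption on $n$ gives

$$
\sqrt{N/n}\le\tau^{-K/2},\qquad\|\xi_1\|_F\le\iota\,Cp^{3/2}/n\le C\tau^{-K/2}\sqrt{N/n}.
$$

So for large $K$, on the same event, $\|J^{-1}\|^2\|\xi\|_F$ is below the constant in Lemma 1(d), and $\|J^{-1}\xi_1\|_F\le\sqrt{N/n}$. That lemma yields

$$
\|\hat\Omega-\bar\Omega\|_F\le2(K_1+1)\sqrt{N/n}.
$$

(b) Let $K_1$ be the constant of Theorem 2 for $\delta/2$. For $0\le t\le1$, put

$$
\Omega_t=\Phi_\sigma^{-1}\big(\Phi_\sigma(\bar\Omega)+t\xi\big).
$$

The argument has positive diagonal, so this path is well defined. It joins $\bar\Omega$ to $\hat\Omega$, and its derivative is $J_\sigma(\Omega_t)^{-1}\xi$. As long as the path remains in $\mathbb P_G(\delta/2)$, Theorem 2 gives

$$
\|\Omega_t-\bar\Omega\|_2\le(d+1)K_1\|\xi\|_{\max}.
$$

Apply Lemma 2(b), using $w(\sigma)\le K_1(\mathrm{tw}(G)+1)$. For large $K$, the right side is then less than $\delta/2$ with probability at least $1-1/p$. On that event the path cannot leave $\mathbb P_G(\delta/2)$, by continuity. Taking $t=1$ proves (b).

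(c) Put $\epsilon=\|\hat\Omega-\bar\Omega\|_2$, so that $\hat\Omega\preceq(1+\epsilon/\delta)\bar\Omega$. The entry $\Phi_\sigma(\Omega)_{jj}$ is the minimum of $v^T\Omega v$ over vectors supported on $\{1,\dots,j\}$ with $v_j=1$. In the notation of Section D, it follows that

$$
\frac n{W_j}=\frac{\hat U_{jj}}{u_j}\le1+\frac\epsilon\delta\qquad\text{for every }j. \tag{S.5}
$$

Some $j$ has $n_j\ge\mathrm{tw}(G)$. The median of a chi-square variable is below its mean, so $W_j\le n-\mathrm{tw}(G)$ with probability at least $1/2$. In that case (S.5) gives $\epsilon\ge\delta\,\mathrm{tw}(G)/n$.

Next, for large $n$ and $0\le x\le n/4$, integrating the chi-square density over $[n-x-\sqrt n,\,n-x]$ and using Stirling's formula gives

$$
P(\chi_n^2\le n-x)\ge c_1e^{-C_1x^2/n},
$$

with absolute constants $c_1,C_1>0$. Take $x=c_2\sqrt{n\log p}$, with $c_2$ small enough that the right side is at least $c_1p^{-1/2}$. The variables $W_j$ are independent and stochastically no larger than $\chi^2_n$. So for large $p$, we have $\min_jW_j\le n-x$ with probability at least $1/2$. In that case (S.5) gives $\epsilon\ge c_2\delta\sqrt{\log p/n}$.

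The larger of these two lower bounds is at least their average, which proves (c). $\square$
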